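# The Price of Removing a Self-Attention Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Levine et al. (2020) conjectured that a linearized self-attention network of width $d$ and depth $L>\log_3 d$ can be replicated exactly by a shallower network of polynomial size. Inside the linearized class, polynomial degree forbids this at every width. We settle the question for replicating networks that may use softmax and position-wise sublayers, where the degree argument fails. For any fixed number $H\ge2$ of heads, almost all weights, and long enough sequences, the least attention width with which $\ell$ layers replicate the network is $\Theta(\lceil d^2/\ell\rceil)$, for every $\ell<L$. The conjecture therefore holds in this form, with optimal exponent two. The lower bound is unconditional. It allows arbitrary smooth maps shared across positions, hidden states of any dimension, and exact real arithmetic. For sufficiently deep residual networks it holds with a constant independent of $H$. As a consequence, the depth at which layers can be removed without widening the attention is linear in $d$.

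## 1 Introduction

The usual way to measure the value of depth is to ask how large a shallow network must be in order to do the work of a deep one. For fully connected and convolutional networks the answer can be exponential (Eldan and Shamir, 2016; Telgarsky, 2016; Cohen et al., 2016).

Levine et al. (2020) brought this question to self-attention. They removed the softmax and the activations, and studied the separation rank of the resulting *linearized* networks. For $L<\log_3 d$ they concluded that a shallower replica needs double-exponential width. For $L>\log_3 d$ they conjectured that a shallower replica of polynomial size exists.

If the replica must also be linearized, degree decides both cases. A depth-$L$ network has degree $3^L$ (Wies et al., 2021), so no width makes up for a missing layer. Gai et al. (2026) show that degree determines exactly the depth needed by residual linearized networks of unrestricted width. A Transformer, however, raises degree in its softmax and feed-forward sublayers. Neither degree nor a bound on the separation rank of linearized networks limits what it can replicate.

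Lower bounds for Transformers with several layers are harder to obtain. Sanford et al. (2023, 2024) give unconditional bounds for one layer and conditional bounds for more. Chen et al. (2024) give an unconditional multi-layer bound that relies on causal masking and finite precision. We prove one for unmasked networks over the reals, and it is tight for the replication problem.

### 1.1 An overview of the approach and findings

We count attention layers as depth, and call the total value dimension of the heads in a layer its *attention width*. In the standard architecture this equals the model width. Table 1 summarizes the results.

| Network to replicate | Layers in the replica | Necessary attention width | Sufficient attention width |
|---|---|---|---|
| $H\ge2$ | $\ell<L$ | $d^2/(48H\ell)$ | $\lceil d(d+1)/(2\ell)\rceil$ |
| $H=1$ | $\ell<L$ | $d^2/(24(L+1)\ell)$ | the same |
| Residual, any $H$ | $\ell\le L/(H+3)-2$ | $\lfloor d/4\rfloor^2/(60\ell)$ | the same |

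*Table 1: The lower bounds hold for almost all weights and long sequences. The upper bound always holds.*

The upper bound is simple. A linearized network sees its context only through the Gram matrix of the inputs, so it suffices to deliver this matrix to every position. The main result is that, up to a constant factor, nothing cheaper works. **For fixed $H\ge2$, a network that saves a single layer must deliver to each position a constant fraction of the numbers that would let it save all layers but one.**

The proof restores the degree argument in a relative form. We show that all the nonlinear sublayers together contribute only a short list of auxiliary functions of the Gram matrix, one for each number a position receives. With these held constant, degree grows no faster than in a linearized network. We then show that a generic deep network keeps its full degree unless order $d^2/H$ functions are held constant.

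Several ingredients have precedents. Summarizing a context by second moments is standard for linear attention (Katharopoulos et al., 2020), and our upper bound is a sum decomposition in the sense of Zaheer et al. (2017). Testing smooth superpositions on Taylor coefficients goes back to work on Hilbert's thirteenth problem. Roughgarden et al. (2018) bound parallel rounds by degree. Kumar (2019) derives lower bounds for branching programs by forcing a few intermediate polynomials to vanish. The dimension count in section 5 is in the spirit of Shoup and Smolensky (1997). Lehalleur and Rimányi (2024) compute the codimension of zero products of independent matrices, a relative of our lemma 1.

## 2 The replication problem

### 2.1 The analyzed architecture

Let the columns of $X\in\mathbb R^{d\times N}$ be the inputs $x^1,\dots,x^N$. Layer $l$ of the network of Levine et al. (2020) maps $X$ to $\Phi_l(XX^\top)X$, where
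$$\Phi_l(G)=\sum_{h=1}^H O_{l,h}V_{l,h}\,G\,K_{l,h}^\top Q_{l,h}.$$
The weights $Q_{l,h},K_{l,h},V_{l,h},O_{l,h}^\top$ lie in $\mathbb R^{d_a\times d}$, with $d_a=d/H$. We call a stack of $L$ such layers *plain*. We call it *residual* if each layer also adds its input to its output.

In both cases the output is $F_L(G)X$, where $G=XX^\top$ and
$$F_0=I,\qquad F_l=\big(\rho I+\Phi_l(F_{l-1}GF_{l-1}^\top)\big)F_{l-1}.\tag{1}$$
Here $\rho=0$ for plain networks and $\rho=1$ for residual ones. The entries of $F_l$ are polynomials in $G$ of degree at most
$$C(l)=\frac{3^l-1}{2}=3C(l-1)+1.$$
The plain $F_l$ is homogeneous. It equals the degree-$C(l)$ part of the residual $F_l$ with the same weights.

Using only one coordinate and one head gives the leading term $(\sum_j(x_1^j)^2)^{C(L)}x_1^i$. Hence the output has degree exactly $3^L$ in $X$ for almost all weights, and no shallower linearized network computes it.

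### 2.2 The replicating architecture

A *smooth network* with $\ell\ge1$ layers computes
$$z^{0,i}=\psi_0(x^i),\qquad u^{l,i}=\sum_{j=1}^N\phi_l(z^{l-1,i},z^{l-1,j})\in\mathbb R^{w_l},\qquad z^{l,i}=\psi_l(z^{l-1,i},u^{l,i}),\tag{2}$$
and outputs $z^{\ell,i}\in\mathbb R^d$. The maps $\phi_l,\psi_l$ are $C^\infty$ on open sets containing their arguments. They may depend on $N$ and on the network being replicated. The intermediate states may have any finite dimension.

The *bandwidth* of the network is $W=\sum_l w_l$. It *replicates* the network (1) at length $N$ if their outputs agree on all of $\mathbb R^{d\times N}$.

By a *Transformer* we mean a network that alternates unmasked attention, softmax or unnormalized, with arbitrary smooth position-wise maps. This covers residual connections, GELU and gated feed-forward sublayers, and layer normalization with a positive stabilizing constant.

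A softmax head with query $q$, key $k$ and value $v$ fits eq. (2) through $\phi(z,z')=e^{\langle q(z),k(z')\rangle}(v(z'),1)$, with the division carried out by $\psi$. A Transformer with $\ell$ layers and attention width $w$ therefore has
$$W\le2\ell w.\tag{3}$$
We write $w^*(\ell)$ for the least attention width of a replicating Transformer with $\ell$ layers. The analyzed network replicates itself, so $w^*(L)\le d$.

### 2.3 The assumptions

Our lower bounds use only a neighborhood of $X=0$. They therefore also cover ReLU networks in which no unit sits at its kink on the zero input.

As in the analyzed architecture, the maps in eq. (2) are the same at all positions. A bound that holds for all large $N$ requires this.

**Claim 1.** *If $\psi_0$ may depend on the position, and $N$ is large enough in terms of $d$ and $L$, then two layers of bandwidth $d+1$ replicate any network (1).*

The proof is in appendix A.2. Chen et al. (2024) show that general lower bounds for finite-precision encoders would imply new circuit lower bounds. Our results concern exact computation on real inputs with shared maps, and make no claim about that setting.

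## 3 Degree relative to a few auxiliary functions

Let $\mathbb R[G]$ be the ring of polynomials in the entries of a symmetric $d\times d$ matrix. Let $\mathfrak m$ be the ideal of polynomials without constant term, and $\mathcal P_D$ the space of polynomials of degree at most $D$. We work in the truncated ring
$$\mathcal A_n=\mathbb R[G]/\mathfrak m^{n+1}.$$
For a subalgebra $\mathcal R\subseteq\mathcal A_n$, write $\mathcal R\mathcal P_D$ for the span of the products $rp$ with $r\in\mathcal R$ and $p\in\mathcal P_D$. Its elements have degree at most $D$ when the elements of $\mathcal R$ count as constants.

**Proposition 1.** *Let $N\ge2n+2$. Every smooth network with $\ell$ layers and bandwidth $W$ determines a $d\times d$ matrix $\hat F$ over $\mathcal A_n$ with the following properties.*

1. *$\hat F$ depends linearly on the derivatives of the network's output at $X=0$ of order at most $2n+1$.*
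2. *If the output is $F(XX^\top)X$ for a polynomial matrix $F$, then $\hat F=F$ in $\mathcal A_n$.*
3. *There are $\tau_1,\dots,\tau_W\in\mathfrak m$ such that all entries of $\hat F$ lie in $\mathcal R\mathcal P_{C(\ell)}$, where $\mathcal R=\mathbb R[\tau_1,\dots,\tau_W]$.*

The proof, in appendix C, evaluates the network on infinitesimal inputs whose only nonzero moments of positive order are the second moments. Depth and width play separate roles in the conclusion: depth bounds the degree, and bandwidth bounds the number of auxiliary functions.

## 4 The effect of removing layers

### 4.1 Depth-efficiency at every depth

**Theorem 1.** *Let $N\ge d^2\,9^L$. The following holds for all weights of the plain or residual network (1) outside a set of Lebesgue measure zero. Every smooth network with $\ell<L$ layers that replicates it at length $N$ has*
$$W>\frac{d^2}{24H}\quad\text{if }H\ge2,\qquad\qquad W>\frac{d^2}{12(L+1)}\quad\text{if }H=1.$$

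*Proof sketch for theorem 1.* Take $H\ge2$. For the plain $F_L$ to vanish at a complex matrix $G$, the rank of the Gram matrix must fall to zero along the layers. The total codimension of these rank drops is at least $m=\lceil d^2/(12H)\rceil$, however many layers share them. So the leading part of $F_L$ has no nonzero root on some $m$-dimensional subspace.

On that subspace, for any $P$ of lower degree, the system $F_L=P$ has at most $C(L)^m$ solutions counted with multiplicity. By proposition 1, one such system follows, up to order $n$, from the $W$ equations $\tau_k=0$. If $W\le m/2$, these equations leave too large a multiplicity at the origin. The full proof is in appendix B.2. ∎

For $H\ge2$ the bound does not depend on $L$. It holds on both sides of $L=\log_3d$, and applies already when one layer is removed.

### 4.2 Depth inefficiency at quadratic width

**Theorem 2.** *For all weights, all $N$ and all $\ell\ge1$, the network (1) is replicated by a Transformer with $\ell$ layers, one softmax head per layer, and attention width $\lceil d(d+1)/(2\ell)\rceil$. Its states have dimension $d(d+3)/2$. Its position-wise maps are polynomial and use $O(Ld^3)$ arithmetic operations per position.*

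*Proof sketch for theorem 2.* Uniform attention computes a share of the entries of $G$ in each layer. The last position-wise map runs the recursion (1). Details are in appendix A.1. ∎

This replica has polynomial size. Its sequential work has moved into a position-wise map, and what it saves is rounds of interaction between positions. Combining the two theorems with eq. (3) gives the trade-off.

**Corollary 1.** *Let $H\ge2$ and $N\ge d^2\,9^L$. For almost all weights and every $1\le\ell<L$,*
$$\frac{d^2}{48H\ell}<w^*(\ell)\le\left\lceil\frac{d(d+1)}{2\ell}\right\rceil .$$
*In particular, for any $c\ge1$:*

- *if $L\le d/(48cH)$, no shallower Transformer of attention width at most $cd$ replicates the network;*
- *if $L>\lceil(d+1)/2\rceil$, a shallower Transformer of attention width at most $d$ replicates it.*

Exact replication thus has a depth-efficient regime and a depth-inefficient one. For fixed $H\ge 2$, the transition occurs at $L=\Theta(d)$.

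## 5 Residual networks with any number of heads

Theorem 1 weakens as $H$ grows, and its sequence length is exponential in $L$. The conjecture is of most interest when a very deep network is replaced by a much shallower one. For residual networks, both dependencies disappear in that case.

**Theorem 3.** *Let $d\ge4$, let $H$ be any divisor of $d$, and suppose that*
$$L\ge(H+3)(\ell+2),\qquad N\ge d^2\,27^{\ell+3}.$$
*For almost all weights of the residual network (1), every smooth network with $\ell$ layers that replicates it at length $N$ has*
$$W>\lfloor d/4\rfloor^2/30.$$
*Moreover, there is an $\varepsilon>0$, depending on the weights, $\ell$ and $N$, such that the same bound holds whenever the derivatives of the two outputs at $X=0$ of order at most $N$ differ by at most $\varepsilon$.*

*Proof sketch for theorem 3.* We measure the dimension spanned by products of entries of $\hat F$ with polynomials of moderate degree. Proposition 1 bounds it from above. A residual network can assemble wide heads from narrow ones over several layers, which gives one choice of weights where the dimension is as large as possible. The dimension is a matrix rank, so one choice suffices for almost all weights, as in the lower bounds of Levine et al. (2020). The full proof is in appendix B.3. ∎

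Theorems 2 and 3 match up to an absolute constant. For replicas of depth $O(\log d)$, sequences of length polynomial in $d$ suffice, however large $L$ is.

## 6 Discussion

The replication conjecture is false for linearized replicas and true once position-wise sublayers are allowed. In the second case, for fixed $H\geq2$, the total attention width needed is quadratic in $d$, whether one layer is removed or nearly all. Position-wise sublayers do not mix inputs, yet they reduce the width needed from infinite to quadratic. Our lower bounds show that no smooth nonlinearity reduces it further.

Some gaps remain. Outside the range of theorem 3, our bounds differ by a factor of order $H$, or of order $L$ when $H=1$. We do not know the shortest sequences on which the quadratic bound holds. We also prove nothing about approximation on a data distribution, so the results do not bear directly on the empirical depth-to-width rules of Levine et al. (2020).

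## A Upper bounds

### A.1 Proof of theorem 2

Let $\psi_0(x)=(x,(x_ax_b)_{a\le b})$. Split the $d(d+1)/2$ quadratic coordinates into $\ell$ groups, each of size at most $\lceil d(d+1)/(2\ell)\rceil$.

The head in layer $l$ has zero keys and takes group $l$ as its value. It returns the average of that group over all positions. The position-wise map overwrites the group with $N$ times this average.

After $\ell$ layers, position $i$ holds $(x^i,G)$. The last map evaluates eq. (1), at a cost of $O(d^3)$ operations per step, and outputs $F_L(G)x^i$. ∎

### A.2 Proof of claim 1

Let $C=C(L)$. The $C$th powers of affine functions span $\mathcal P_C$. So for $N\ge d^2\dim\mathcal P_C$ we can write
$$F_L(G)=\sum_{j=1}^N\big(c_j+\operatorname{tr}(S_jG)\big)^C a_jb_j^\top .$$
Give position $j$ the constants $c_j,S_j,a_j,b_j$. In the first layer it receives the single number $\sum_k(x^k)^\top S_jx^k=\operatorname{tr}(S_jG)$. In the second layer position $i$ receives
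$$\sum_j\big(c_j+\operatorname{tr}(S_jG)\big)^C\langle b_j,x^i\rangle a_j=F_L(G)x^i.\qquad∎$$

## B Lower bounds

### B.1 Preliminaries

We use the following standard facts over $\mathbb C$ (Harris, 1992; Eisenbud, 1995).

- **(F1)** The $a\times b$ matrices of rank $r$ have codimension $(a-r)(b-r)$. The symmetric $d\times d$ matrices of rank $d-k$ have codimension $k(k+1)/2$.
- **(F2)** For a polynomial map on a constructible set, the dimension of the set minus that of its image lies between the smallest and largest dimensions of the nonempty fibers.
- **(F3)** A closed algebraic cone of codimension at least $m$ meets a generic $m$-dimensional subspace only at $0$. For forms whose coefficients are polynomials in some parameters, having a common nonzero root is a Zariski closed condition on the parameters. The real points of a proper Zariski closed set have Lebesgue measure zero.
- **(F4)** If forms of degree $C$ on $\mathbb C^m$ have no common nonzero root, then neither do $m$ generic linear combinations of them. The quotient by these $m$ forms has Hilbert series $(1+s+\dots+s^{C-1})^m$.

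The next two lemmas are proved in appendix B.4.

**Lemma 1.** *Let $m=\lceil d^2/(12H)\rceil$ if $H\ge2$, and $m=\lceil d^2/(6(L+1))\rceil$ if $H=1$. There is an $m$-dimensional space $\Lambda$ of complex symmetric matrices such that, for almost all real weights, the plain $F_L$ satisfies $F_L(G)\ne0$ for all $G\in\Lambda\setminus\{0\}$.*

**Lemma 2.** *Let $f$ be a finite family of polynomials of degree at most $C$ on $\mathbb C^m$, whose degree-$C$ parts have no common nonzero root. There is a space $\mathcal M\subseteq\mathcal P_{mC}$ of dimension $C^m$ with the following property. Every polynomial of degree at most $n$ is a linear combination of products of an element of $\mathcal M$ with at most $n/C$ members of $f$, repetitions allowed.*

Below we complexify polynomials and restrict them to $\Lambda$. This is a ring homomorphism into $\mathbb C[\Lambda]$ that respects the grading. We keep the symbols $\mathfrak m$, $\mathcal P_D$, $\mathcal R$ and $\tau_k$ for the restricted objects.

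### B.2 Proof of theorem 1

Take $m$, $\Lambda$ and weights as in lemma 1. Put $C=C(L)$ and $n=mC^2$. Since $m\le d^2$ and $C<3^L/2$, we have $2n+2\le N$.

Suppose that a replica has $\ell<L$ layers and bandwidth $W\le m/2$. Take $\tau_1,\dots,\tau_W$ from proposition 1, and set
$$J=(\tau_1,\dots,\tau_W)+\mathfrak m^{n+1}\subseteq\mathbb C[\Lambda].$$
We bound $\dim\mathbb C[\Lambda]/J$ in two ways.

*From above.* Every element of $\mathcal R$ is congruent to a constant modulo $J$. By proposition 1, there is therefore a polynomial matrix $P$ of degree at most $C(\ell)<C$ such that all entries of $F_L-P$ lie in $J$.

The degree-$C$ part of $F_L-P$ is the plain $F_L$, so lemma 2 applies to these entries. Every product that contains one of them lies in $J$. Hence $\mathcal M$ spans the quotient, and
$$\dim\mathbb C[\Lambda]/J\le C^m.\tag{4}$$

*From below.* The quotient is the cokernel of the linear map
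$$(h_1,\dots,h_W)\mapsto\sum_kh_k\tau_k,$$
where the $h_k$ and the sum lie in $\mathbb C[\Lambda]/\mathfrak m^{n+1}$. The matrix of this map is linear in the coefficients of the $\tau_k$. As the tuple $\tau$ ranges over $(\mathfrak m/\mathfrak m^{n+1})^W$, the cokernel thus has its smallest dimension on a nonempty Zariski open set.

That set contains a tuple with linearly independent linear parts. Such a tuple extends to a coordinate system of the truncated ring. Its cokernel is then the truncated polynomial ring in $q=m-W$ variables. Since $m/2\le q\le m$, every tuple satisfies
$$\dim\mathbb C[\Lambda]/J\ge\binom{n+q}{q}\ge\Big(1+\frac nq\Big)^q>C^{2q}\ge C^m.$$

This contradicts eq. (4). So $W>m/2$, which gives both bounds. ∎

### B.3 Proof of theorem 3

Put $k=\lfloor d/4\rfloor$, $L'=2\ell+4$ and $C=C(L')$. Apply lemma 1 to plain networks of width $2k$ and depth $L'$ with two heads. It gives a space $\Lambda$ of dimension $m=\lceil k^2/6\rceil$, and real layers $\Phi'_1,\dots,\Phi'_{L'}$ whose matrix $F'_{L'}$ has no nonzero root in $\Lambda$. Place $\Lambda$ in the top left corner of the symmetric $d\times d$ matrices.

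Set
$$\lambda=3^{\ell+4},\qquad t=m\lambda,\qquad n=tC.$$
Then $\lambda C(\ell)\le C$ and $\lambda C<3^{3\ell+8}/2$. In particular $2n+2\le N$.

For a matrix $F$ over $\mathcal A_n$, let $\mathcal E(F)\subseteq\mathbb C[\Lambda]/\mathfrak m^{n+1}$ be the span of all products of an element of $\mathcal P_{mC}$ with at most $t$ entries of $F$.

*One choice of weights.* Reserve two disjoint blocks of $2k$ coordinates, the first being the top $2k$. In stage $s=1,\dots,L'$, apply layer $s$ of the small network to one block and add the result to the other. Stage 1 reads the first block, and the roles alternate.

A head of the small network has dimension $k$. Split its value index and its query–key index each into at most $\lceil H/4\rceil$ groups of size at most $d_a$. This writes the head as a sum of at most $\lceil H/4\rceil^2$ heads of dimension $d_a$.

A stage does not modify the block it reads, so its heads can be spread over $2\lceil H/4\rceil$ residual layers. All stages together use
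$$4\lceil H/4\rceil(\ell+2)\le(H+3)(\ell+2)\le L$$
layers. Set the remaining weights to zero.

After stage $s$, the block just written equals $Y_s(G)X$. Here $Y_0$ and $Y_{-1}$ select the first and second blocks, and
$$Y_s=Y_{s-2}+\Phi'_s(Y_{s-1}GY_{s-1}^\top)Y_{s-1}.$$
By induction, $Y_s$ has degree at most $C(s)$, and its degree-$C(s)$ part is $F'_sY_0$, with $F'_s$ evaluated at the top left block of $G$.

The entries of $Y_{L'}$ are entries of $F_L$, and they satisfy the hypothesis of lemma 2 on $\Lambda$. So for these weights $\mathcal E(F_L)$ is the whole truncated ring.

*Almost all weights.* The last statement means that some minor, a polynomial in the coefficients of $F$, is nonzero. By (F3), this minor is nonzero at $F_L$ for almost all weights. Fix such weights.

By parts 1 and 2 of proposition 1, the minor is also nonzero at $\hat F$ for every replica. By continuity, the same holds for every smooth network whose derivatives at $0$ are close enough to those of the target. For all these networks,
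$$\dim\mathcal E(\hat F)=\binom{n+m}{m}\ge(\lambda C)^m.\tag{5}$$

*The count.* Since $tC(\ell)\le mC$, part 3 of proposition 1 gives $\mathcal E(\hat F)\subseteq\mathcal R\mathcal P_{2mC}$. Monomials of degree above $n$ in the auxiliary functions vanish, so $\dim\mathcal R\le\binom{n+W}{W}$. Also
$$\dim\mathcal P_{2mC}=\binom{2mC+m}{m}\le\big(e(2C+1)\big)^m\le(9C)^m.$$
Together with eq. (5), these give
$$\binom{n+W}{W}\ge(\lambda/9)^m=3^{(\ell+2)m}.\tag{6}$$

In particular $W\ge1$. The function $W\mapsto(e(1+n/W))^W$ is increasing and bounds the left side of eq. (6). If $W\le m/5$, that side is at most
$$\big(e(1+5\lambda C)\big)^{m/5}\le(18\lambda C)^{m/5}<3^{(3\ell+10)m/5}<3^{(\ell+2)m},$$
a contradiction. Hence $W>m/5\ge k^2/30$. ∎

### B.4 Technical lemmas

**Proof of lemma 1.** For now fix $[O_{l,1},\dots,O_{l,H}]=I$ in every layer, and let $G$ and the other weights range over $\mathbb C$. Put $G_l=F_lGF_l^\top$, so that
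$$G_l=\Phi_l(G_{l-1})\,G_{l-1}\,\Phi_l(G_{l-1})^\top .$$
The ranks $r_l=\operatorname{rank}G_l$ do not increase, and $F_L(G)=0$ implies $r_L=0$.

*One layer.* Fix $G_{l-1}$ of rank $r$ and write it as $UU^\top$, with $U\in\mathbb C^{d\times r}$ of full column rank. Omitting the layer index, set
$$A_h=V_hU,\qquad B_h=K_hU,\qquad E_h=Q_hU.$$
The map from the layer's weights to these $d_a\times r$ matrices is linear and surjective, so codimensions can be computed in terms of them. We have $G_l=MM^\top$, where $M\in\mathbb C^{d\times r}$ is the vertical stack of the matrices $A_hB_h^\top E_h$.

Let $s=\min(d_a,r)$ and $g=Hs-r=\min(d-r,(H-1)r)$. Consider a nonempty stratum on which
$$\operatorname{rank}A_h=s-\alpha_h,\qquad\operatorname{rank}A_hB_h^\top=s-\alpha_h-\beta_h,\qquad\operatorname{rank}M=r-\delta.$$
Put $\sigma=\sum_h(\alpha_h+\beta_h)$. We apply (F1) three times.

- The condition on $A_h$ has codimension at least $\alpha_h^2$.
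- Given $A_h$, the product $A_hB_h^\top$ ranges linearly over all matrices with $d_a$ columns in a fixed space of dimension $s-\alpha_h$. The condition on $B_h$ thus has codimension at least $\beta_h(\alpha_h+\beta_h)$.
- Given all $A_h$ and $B_h$, the matrix $M$ ranges linearly over all matrices with $r$ columns in a fixed space of dimension $Hs-\sigma$. The condition on the $E_h$ thus has codimension $\delta(g-\sigma+\delta)\ge0$.

Use $\alpha^2+\alpha\beta+\beta^2\ge\frac34(\alpha+\beta)^2$, the Cauchy–Schwarz inequality and (F2). The stratum has codimension at least
$$\frac{3\sigma^2}{4H}+\delta(g-\sigma+\delta)\;\ge\;\frac1H\Big(\frac34\sigma^2+\delta(g-\sigma+\delta)\Big)\;\ge\;\frac1H\Big(\delta g+\frac23\delta^2\Big).$$
The last step uses $\frac34\sigma^2-\delta\sigma\ge-\delta^2/3$.

Sylvester's inequality gives $\operatorname{rank}MM^\top\ge r-2\delta$. So a drop from rank $r$ to rank $r-k$ requires $\delta\ge k/2$. The layer weights that cause this drop therefore have codimension at least
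$$\frac1H\Big(\frac{kg}{2}+\frac{k^2}{6}\Big).\tag{7}$$

*All layers.* Let $Z$ be the set of pairs of a matrix $G$ and weights for which $G_L=0$. Stratify $Z$ by the sequence $d\ge r_0\ge\dots\ge r_L=0$. Each layer has its own weights, so by (F2) the bounds (7) add. The condition $r_0=d-k$ on $G$ contributes at least $k^2/2$ more.

For $H\ge2$, let $\gamma(r)=\min(r,d-r)\le g$. Since $\gamma$ is 1-Lipschitz,
$$\int_{r-k}^r\gamma\le k\gamma(r)+\frac{k^2}{2}.$$
Thus every drop, including the initial one from $d$ to $r_0$, costs at least $1/(3H)$ times the integral of $\gamma$ over the interval it crosses. These intervals cover $[0,d]$, so
$$\operatorname{codim}Z\ge\frac1{3H}\int_0^d\gamma=\frac{d^2}{12H}.$$

For $H=1$, there are $L+1$ drops whose sizes sum to $d$, and a drop of size $k$ costs at least $k^2/6$. Hence $\operatorname{codim}Z\ge d^2/(6(L+1))$.

*Conclusion.* In both cases $\operatorname{codim}Z\ge m$. By (F2), for some complex weights the cone $\{G:G_L=0\}$ has codimension at least $m$. Choose an $m$-dimensional space $\Lambda$ that meets it only at $0$.

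Now let all weights vary, including the $O_{l,h}$. Those for which $F_L$ has a nonzero root in $\Lambda$ form a Zariski closed set, and we have found a point outside it. By (F3), its real points have measure zero. ∎

**Proof of lemma 2.** By (F4), choose linear combinations $g_1,\dots,g_m$ of members of $f$ whose degree-$C$ parts $\bar g_1,\dots,\bar g_m$ have no common nonzero root. Let $\mathcal M$ be a graded complement of the ideal $(\bar g_1,\dots,\bar g_m)$. By (F4), it has dimension $C^m$ and lies in $\mathcal P_{m(C-1)}$.

A form $h$ of degree $k$ can be written as $p+\sum_i\bar g_ih_i$, with $p\in\mathcal M$ of degree $k$ and forms $h_i$ of degree $k-C$. The sum is absent if $k<C$. The difference $h-p-\sum_ig_ih_i$ has degree below $k$. Induction on the degree, applied to this difference and to the $h_i$, proves the lemma. ∎

## C Proof of proposition 1

*Infinitesimal inputs.* Introduce vectors $\eta,\xi^1,\dots,\xi^n$ of $d$ variables each. Let $\mathcal B$ be the real polynomial ring in these variables, modulo all monomials of degree two in $\eta$ and all monomials of degree three in any single $\xi^s$. Every monomial of total degree above $2n+1$ vanishes in $\mathcal B$.

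A smooth map can be evaluated at a real point plus a nilpotent vector by its Taylor series, which terminates. By the chain rule, this evaluation respects composition. It also commutes with homomorphisms of real algebras. We evaluate the network in this way on the sequence
$$\eta,\ -\eta,\ \frac{\xi^1}{\sqrt2},\ -\frac{\xi^1}{\sqrt2},\ \dots,\ \frac{\xi^n}{\sqrt2},\ -\frac{\xi^n}{\sqrt2},\ 0,\dots,0.\tag{8}$$
The result depends linearly on the derivatives of the output at $X=0$ of order at most $2n+1$. The Gram matrix of the sequence is $\Gamma=\sum_s\xi^s(\xi^s)^\top$.

The substitution $G\mapsto\Gamma$ has kernel exactly $\mathfrak m^{n+1}$. In one direction, every term in a product of $n+1$ entries of $\Gamma$ repeats some index $s$, and so vanishes.

In the other direction, let $p$ be a nonzero form of degree $k\le n$, with symmetric multilinear form $\tilde p$. The part of $p(\Gamma)$ that is quadratic in each of $\xi^1,\dots,\xi^k$ is
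$$k!\,\tilde p\big(\xi^1(\xi^1)^\top,\dots,\xi^k(\xi^k)^\top\big).$$
It is nonzero because the matrices $\xi\xi^\top$ span the symmetric matrices. Forms of different degrees land in different degrees of $\mathcal B$. We may therefore regard $\mathcal A_n$ as a subalgebra of $\mathcal B$.

*Sums over positions.* Let $g(x)$ be a polynomial in $d$ variables over $\mathcal A_n$, with constant coefficient $g_0$ and quadratic coefficients $g_{ab}$ for $a\le b$. Its terms of degree three or more vanish at every element of (8), and its linear terms cancel in pairs. Hence
$$\sum_{j=1}^Ng(x^j)=Ng_0+\sum_{a\le b}g_{ab}G_{ab}.\tag{9}$$

*The invariant.* Consider polynomials over $\mathcal A_n$ in two vectors of variables $x,x'$, modulo monomials of degree three in $x$ or of degree three in $x'$. For a subalgebra $\mathcal R\subseteq\mathcal A_n$, let $\mathcal T(\mathcal R,D)$ consist of those polynomials in which each monomial of total degree $k$ has its coefficient in $\mathcal R\mathcal P_{kD}$.

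This set is an algebra containing $\mathbb R$. It is closed under smooth maps, because Taylor evaluation is a polynomial in the nilpotent parts of the arguments.

We claim that for each $l$ there are:

- an algebra $\mathcal R_l$ generated by $w_1+\dots+w_l$ elements of $\mathfrak m$;
- a vector $z_l(x)$ with coordinates in $\mathcal T(\mathcal R_l,C(l))$, such that $z^{l,j}=z_l(x^j)$ at every position $j$.

For $l=0$, take $\mathcal R_0=\mathbb R$ and the second-order Taylor polynomial of $\psi_0$.

For the inductive step, put $D=C(l-1)$. The vector $\phi_l(z_{l-1}(x),z_{l-1}(x'))$ has coordinates in $\mathcal T(\mathcal R_{l-1},D)$. Summing over $x'$ by eq. (9) gives a vector $u_l(x)$ with $u^{l,i}=u_l(x^i)$. In $u_l$, a monomial of degree $k$ has its coefficient in
$$\mathcal R_{l-1}\mathcal P_{(k+2)D+1}.$$

For $k\ge1$ we have $(k+2)D+1\le k(3D+1)=kC(l)$, as required. Only the $w_l$ constant coefficients remain. Each is a real number plus an element of $\mathfrak m$. Adjoin these $w_l$ elements to $\mathcal R_{l-1}$ to obtain $\mathcal R_l$.

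Now $u_l$ and $z_{l-1}$ both have coordinates in $\mathcal T(\mathcal R_l,C(l))$. So does $z_l=\psi_l(z_{l-1},u_l)$, which proves the claim.

*The matrix $\hat F$.* Let $\hat F$ be the matrix of linear coefficients of $z_\ell$. Its entries lie in $\mathcal R_\ell\mathcal P_{C(\ell)}$, which is part 3.

The output at the first position is $z_\ell(\eta)=z_\ell(0)+\hat F\eta$. The coefficients of $\eta_1,\dots,\eta_d$ in an element of $\mathcal B$ are uniquely determined, so $\hat F$ is read off linearly from this output. That is part 1.

Finally, if the network computes $F(XX^\top)X$, the same output equals $F(\Gamma)\eta$. Hence $\hat F=F$ in $\mathcal A_n$, which is part 2. ∎
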